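# Relative-Error Approximation by Analytic Kernel Matrices on a Fixed Bounded Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an approximation scheme for finding the kernel matrix nearest to a given matrix. Fix a dimension $d$, a rational $p\ge1$, and a kernel $\kappa(x,y)$ that is real analytic on $[-1,1]^d\times[-1,1]^d$ and computable in polynomial time. For any rational $n\times n$ matrix $A$, a deterministic algorithm finds points $x_1,\dots,x_n$ in the cube such that the matrix $(\kappa(x_i,x_j))$ is within entrywise $\ell_p$ distance $(1+\varepsilon)\mathrm{OPT}+\eta$ of $A$. It takes time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N+\log(1/\eta))$, where $N$ is the input length. Each point may be confined to its own semialgebraic set. For the inner product kernel, the problem is low-rank positive semidefinite (PSD) approximation. The scheme also covers kernels of unbounded rank, such as the Gaussian and logistic kernels.

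The proof rests on a structure theorem. Let $F(x,y)$ be analytic on a product of compact sets, with $x\in\mathbb R^d$. For any $y_1,\dots,y_n$, all the vectors $(F(x,y_j))_j$ lie within *relative* distance $\varepsilon$ of one subspace of dimension $O(\log^d(2/\varepsilon))$. Moreover, a sparse sketch with $O(1/\varepsilon^2)$ rows preserves all their norms with constant probability. Constants and exponents depend on the function and its domain, and are not explicit. We also show that, unless P = NP, the scheme does not extend to all $C^\infty$ kernels, to unbounded domains, or to unbounded dimension.

## 1 Introduction

Many models in data analysis explain a matrix of pairwise observations by hidden positions. Object $i$ has a position $x_i\in\mathbb R^d$, and the entry $A_{ij}$ should be close to $\kappa(x_i,x_j)$ for a known kernel $\kappa$. Common choices are the inner product, the Gaussian kernel $\exp(-\|x-y\|_2^2)$, the Cauchy kernel $1/(1+\|x-y\|_2^2)$, and, for networks, a logistic function such as $1/(1+\exp(-\langle x,y\rangle))$; see [19] for models of this kind. Write $\kappa[X]$ for the matrix with entries $\kappa(x_i,x_j)$. Fitting the model means minimizing $\|A-\kappa[X]\|$ over the positions.

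For the inner product, the matrices $\kappa[X]$ are the PSD matrices of rank at most $d$. Clarkson and Woodruff [11] solved that case in the Frobenius norm, for arbitrary $A$, in input-sparsity time. Their error is *relative*: it is at most $1+\varepsilon$ times the optimum. Such a guarantee matters most when the model fits well, since an additive error $\varepsilon\|A\|$ can then be far larger than the optimum.

Additive schemes are known for some nonlinear models, including Euclidean distances [14, 1]. The bound of [3] for approximate nonnegative factorization is also stated in terms of $\|A\|$. Relative-error schemes are known for entrywise $\ell_p$ low-rank approximation with $0<p<2$ [4, 21], with even $p$ [2], and with $p=0$ [12], in some cases with extra rank or assumptions on bit length. There is also one for minimizing the number of wrongly fitted Euclidean distances [16]. In each of these relative-error results, the fitted matrix or its entrywise square has bounded rank.

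A Gaussian or logistic kernel matrix generally has full rank. Taylor expansion brings it close to a low-rank matrix, a fact that is often used [24], but only in an additive sense. To push the truncation error below an optimum of size $2^{-L}$, the rank must grow like a power of $L$. The schemes above take time exponential in the rank, so this route takes time exponential in a power of $L$.

We show that on a compact domain, analyticity can take the place of bounded rank.

### 1.1 Our results

Let $\mathcal Q=[-1,1]^d$, and let $\|\cdot\|_p$ be the entrywise $\ell_p$ norm. An instance consists of a rational $n\times n$ matrix $A$ and nonempty semialgebraic sets $K_1,\dots,K_n\subseteq\mathcal Q$. We call $X=(x_1,\dots,x_n)$ *feasible* if $x_i\in K_i$ for all $i$. Let $\mathrm{cost}(X)\equiv\|A-\kappa[X]\|_p$, and let OPT be the infimum of the cost over feasible $X$. Our main algorithmic result is the following.

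**Theorem 1** *[Quoting Theorem 17] Fix $d$, a rational $p\ge1$, and a polynomial-time computable kernel $\kappa$ analytic on $\mathcal Q\times\mathcal Q$. For an instance of length $N$ and $\varepsilon,\eta\in(0,1)$, a feasible $X$ with*
$$\|A-\kappa[X]\|_p\le(1+\varepsilon)\mathrm{OPT}+\eta$$
*can be found deterministically in $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N+\log(1/\eta))$ time. Both polynomials depend on $d$, $p$ and $\kappa$.*

The term $\eta$ is a working precision. Since only $\log(1/\eta)$ enters the time, the guarantee is purely relative whenever $\mathrm{OPT}\ge2^{-\mathrm{poly}(N)}$. We know of no earlier such scheme for the Gaussian, Cauchy or logistic kernel. Note also that:

- no noise model, eigenvalue gap, or separation of the points is assumed;
- the output is a kernel matrix of points in the given dimension;
- the exponent of $N$ does not depend on $\varepsilon$;
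- $\kappa$ need not be symmetric, so taking $x_i=(u_i,v_i)$ covers models $\varphi(\langle u_i,v_j\rangle)$ with an analytic link $\varphi$.

The theorem comes from a property that all analytic families have.

**Theorem 2** *[Quoting Theorem 11] Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d'}$ be compact, and let $F$ be analytic on $\mathcal X\times\mathcal Y$. For $y_1,\dots,y_n\in\mathcal Y$, let $f(x)\equiv(F(x,y_j))_{j\le n}$. For $p\ge1$ and $\varepsilon\in(0,1)$, there is a subspace of $\mathbb R^n$ of dimension $O(\log^d(2/\varepsilon))$ that is within $\ell_p$ distance $\varepsilon\|f(x)\|_p$ of $f(x)$, for every $x\in\mathcal X$. The constant depends only on $F$, $\mathcal X$ and $\mathcal Y$.*

With $\varepsilon n^{1/p}$ in place of $\varepsilon\|f(x)\|_p$, this is Taylor's theorem. The relative version holds however much cancellation there is in $f(x)$. So it applies to residuals of a model, and to differences between two fits. One consequence is that sparse embeddings [10] work for nonlinear families.

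**Theorem 3** *[Quoting Theorem 12] In the setting of Theorem 2, a sparse embedding $\Pi$ with $O(1/\varepsilon^2)$ rows has, with probability at least $9/10$, $\|\Pi f(x)\|_2^2=(1\pm\varepsilon)\|f(x)\|_2^2$ for all $x\in\mathcal X$. The constant depends only on $F$, $\mathcal X$ and $\mathcal Y$.*

Taking $F(x,(a,b))=\varphi(x,a)-b$ gives a relative-error sketch for least squares with any analytic model $\varphi$, when parameters and data range over fixed compact sets. Bounds for random projections of manifolds [5, 9] involve volume and curvature, which here would vary with the data. The bound of Theorem 3 does not vary with the data.

When the input is itself a kernel matrix, we also improve the dependence on $\varepsilon$ in the $O(k/\varepsilon)$ columns used by [11]. Let $A_{k,+}$ be the best PSD approximation to $A$ of rank at most $k$.

**Theorem 4** *[Quoting Theorem 18] Fix $k$ and a symmetric kernel $\kappa$ analytic on $\mathcal Q\times\mathcal Q$. For every $A=\kappa[X]$ with $X\in\mathcal Q^n$, and every $\varepsilon\in(0,1)$, there are a matrix $C$ of $O(\log^d(2/\varepsilon))$ columns of $A$ and a PSD matrix $U$ of rank at most $k$ with $\|A-CUC^\top\|_F^2\le(1+\varepsilon)\|A-A_{k,+}\|_F^2$. The constant depends on $\kappa$ and $k$.*

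Finally, Theorem 19 shows that Theorem 1 needs each of analyticity, a bounded domain, and fixed dimension, unless P = NP.

Our constants come from compactness and Noetherian induction, and we do not bound them. Theorem 1 thus asserts that an algorithm exists for each kernel. Its running time is polynomial, but is not input-sparsity time.

### 1.2 Techniques, and Outline

In any finite set of vectors in $\mathbb R^s$, there are at most $s$ that generate the others with coefficients bounded by one: take a subset of maximum volume. In §3 we prove an analog for analytic families. Every subset has a bounded number of members, which we call *anchors*, that generate the rest locally, with bounded analytic functions as coefficients. The proof repeatedly divides by the anchors found so far and takes a nearly largest remainder.

That proof uses three classical tools: Grauert–Hironaka division (see [13]), the ideal of Taylor coefficients as in [17], and the device from [15] of treating bounded ratios as new parameters. We are not aware of an earlier statement of the result.

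In §4 we deduce that the total sensitivity [20] of an analytic family is bounded. The peeling argument of [25] would lose a factor $\log n$ here, and we avoid it with a self-bounding inequality. Theorems 2 and 3 follow.

The algorithm improves a current solution, and so works with the *difference* of two kernel matrices. Refining a rough solution to get relative error is an idea used in [21, 2]. The difference is again an analytic kernel. We show that, after scaling, its value at two points is nearly determined by their rough positions and their values against a constant number of anchors.

The anchors are unknown, but they have only constantly many coordinates. Real algebraic geometry therefore lists all their possible behaviors; related uses of it appear in [3, 12]. What remains is a labeling problem over a finite alphabet. In §5 we solve that problem using a spectral form of weak regularity [18] and geometric trimming as in [22]. The pieces are combined in §6.

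Column selection is treated in §7, and the impossibility results are in §8.

## 2 Notation and Preliminaries

For a vector $x$, let $|x|$ be its maximum norm. Let $A_k$ be the best rank-$k$ approximation to $A$ in the Frobenius norm. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on the fixed analytic function and its domain, and in §5–§6 on $p$.

A function is *analytic on* a compact set if it is real analytic on a neighborhood of that set. It then extends holomorphically to a complex neighborhood. If $g$ is holomorphic with $|g|\le s$ on $\{x\in\mathbb C^d:|x-x_0|<1/s\}$, then the Schwarz lemma and Cauchy's estimates give
$$|g(x)-g(x_0)|\le2s^2|x-x_0|,\qquad |g_\alpha|\le s^{1+\|\alpha\|_1},\tag{1}$$
where $g_\alpha$ is the Taylor coefficient of $(x-x_0)^\alpha$.

Let $\mathbb C\{x\}$ be the ring of convergent power series, or *germs*, at the origin. It is a Noetherian local ring [13]. By Krull's intersection theorem, each of its ideals $I$ equals $\bigcap_m(I+\mathfrak m^m)$, where $\mathfrak m$ is the maximal ideal.

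We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors in which each coordinate of any $v$ is at most $\|v\|$ in magnitude.

A kernel is *polynomial-time computable* if its value at a rational point can be found to within $2^{-b}$ in time polynomial in $b$ and the length of the point. Suppose it is also analytic on $\mathcal Q\times\mathcal Q$. Then Chebyshev interpolation in each coordinate converges geometrically [23]. This gives, in $\mathrm{poly}(b)$ time, a rational polynomial of degree $O(b)$ that is within $2^{-b}$ of $\kappa$ on $\mathcal Q\times\mathcal Q$.

Semialgebraic sets are given by Boolean formulas in sign conditions on rational polynomials, with all coefficients written out. Output points have real algebraic coordinates. We use the following consequence of cylindrical algebraic decomposition [6, Chapter 11]. Suppose a list of first-order formulas over the reals uses a fixed set of variables, of constant size. Then in polynomial time one can list all the vectors of truth values that occur, each with an algebraic value of the free variables that realizes it. Witnesses for existential quantifiers, and $b$-bit approximations to all these numbers, can also be found in polynomial time.

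## 3 Good Anchors

We first work with germs at one point, and then pass to compact sets.

**Definition 5 (tame sets, $s$-combinations)** *A set of germs in $\mathbb C\{x\}$ is* tame *if it is contained in $\{H(\cdot,v):v\in V\}$, for some compact $V\subset\mathbb C^m$ and some $H$ holomorphic near $\{0\}\times V$. An* $s$-combination *of germs $f_1,\dots,f_t$ is a germ $\sum_lg_lf_l$, where each $g_l$ is holomorphic with $|g_l|\le s$ on $|x|<1/s$.*

A finite union of tame sets is tame: place the parameter sets far apart in a common space. An $s$-combination is also an $s'$-combination for every $s'\ge s$.

Fix positive weights $w_1,\dots,w_d$ that are linearly independent over $\mathbb Q$. The *initial monomial* of a nonzero germ is the monomial $x^\alpha$ of least weight $\langle w,\alpha\rangle$ that occurs in it. For a monomial ideal $J$, say that a germ *avoids* $J$ if none of its monomials is in $J$.

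The first lemma is the classical division theorem with parameters. We include its short proof.

**Lemma 6** *Let $R_1,\dots,R_t$, with $t\ge0$, be holomorphic in $(x,u)$ near $(0,0)$, with each $R_l(\cdot,0)\ne0$. Let $J$ be the ideal generated by the initial monomials of the $R_l(\cdot,0)$, and let $\mathcal F$ be tame. Then there are $s_0$ and a tame set $\mathcal F'$ of germs avoiding $J$ with the following property. For all $f\in\mathcal F$ and $|u|\le1/s_0$, there is $r\in\mathcal F'$ such that $f-r$ is an $s_0$-combination of the $R_l(\cdot,u)$.*

*Proof:* By compactness, it is enough to treat the germs $H(\cdot,v)$ for $v$ near one point, which we take to be $0$. After scaling, $R_l=x^{\alpha_l}-T_l$, where all monomials of $T_l(\cdot,0)$ have greater weight than $x^{\alpha_l}$.

For a power series in $(x,u,v)$, let $\|\cdot\|$ be the sum of the magnitudes of its terms when $x_i=\tau^{w_i}$ and all other variables equal $\tau'$. This norm is submultiplicative. Taking $\tau$ small, and then $\tau'$ small, we have $\|H\|<\infty$ and $\|T_l\|\le\|x^{\alpha_l}\|/2$ for all $l$.

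Sort the terms of $H$ to write $H=\sum_lQ_lx^{\alpha_l}+P$, where no term of $P$ is divisible by any $x^{\alpha_l}$, and $\sum_l\|Q_l\|\|x^{\alpha_l}\|+\|P\|=\|H\|$. Then
$$H=\sum_lQ_lR_l+P+H_1,\qquad H_1\equiv\sum_lQ_lT_l,\qquad\|H_1\|\le\|H\|/2.$$
Repeat with $H_1$, and so on, and sum. This gives $H=\sum_l\hat Q_lR_l+\hat P$, where $\hat Q_l$ and $\hat P$ have finite norm and no term of $\hat P$ is divisible by any $x^{\alpha_l}$. These series are holomorphic and bounded on a polydisc. Take $\mathcal F'=\{\hat P(\cdot,u,v):|u|,|v|\le\tau'/2\}$. ■

Next, the members of a tame set can be scaled to unit size without losing tameness.

**Lemma 7** *Let $\mathcal F'$ be a tame set of germs avoiding $J$. There are a compact set $V$, a function $G$ holomorphic near $\{0\}\times V$, and a constant $\bar c$, such that:*

- *for every $v\in V$, the germ $G(\cdot,v)$ is nonzero and avoids $J$;*
- *every nonzero member of $\mathcal F'$ equals $c\,G(\cdot,v)$ for some $v\in V$ and $0<c\le\bar c$.*

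*Proof:* Again it is enough to treat the members $H(\cdot,u)$ with $u$ in a small closed neighborhood of one point, say $0$. We may assume $H\ne0$. Write $H=\sum_\alpha H_\alpha(u)x^\alpha$. The ideal of $\mathbb C\{u\}$ generated by all the $H_\alpha$ is generated by those with $\alpha$ in some finite set $\Gamma$. Let $I$ be the ideal that these generate in $\mathbb C\{x,u\}$. Truncating the series in $x$ shows that $H\in I+\mathfrak m^m$ for all $m$, so $H\in I$. That is, near the origin,
$$H(x,u)=\sum_{\alpha\in\Gamma}H_\alpha(u)G_\alpha(x,u)$$
with $G_\alpha$ holomorphic. Let $G(x,u,\lambda)\equiv\sum_{\alpha\in\Gamma}\lambda_\alpha G_\alpha(x,u)$.

If $H(\cdot,u)$ is a nonzero member of $\mathcal F'$, put $c=\max_{\alpha\in\Gamma}|H_\alpha(u)|$ and $\lambda_\alpha=H_\alpha(u)/c$. Then $c$ is positive and bounded, and $H(\cdot,u)=c\,G(\cdot,u,\lambda)$. Let $V$ be the closure of the set of these pairs $(u,\lambda)$.

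At each such pair, the coefficients of $G(\cdot,u,\lambda)$ on monomials in $J$ vanish, and its largest coefficient on $\Gamma$ has magnitude one. The coefficients are continuous in $(u,\lambda)$, so both facts hold on all of $V$. ■

**Lemma 8** *Let $R_1,\dots,R_t$ and $\mathcal F$ be as in Lemma 6. There is $s$ such that for all $|u|\le1/s$ and all $B\subseteq\mathcal F$, there is $S\subseteq B$ with $|S|\le s$ for which every member of $B$ is an $s$-combination of the members of $S$ and the $R_l(\cdot,u)$.*

*Proof:* We use Noetherian induction on $J$. That is, we assume the lemma for all tame sets and all lists of divisors whose ideal strictly contains $J$.

Take $s_0$ and $\mathcal F'$ from Lemma 6, and $G,V,\bar c$ from Lemma 7. The set
$$\mathcal F''\equiv\{\lambda G(\cdot,v):\lambda\in[0,1],\ v\in V\}$$
is tame. For $v_0\in V$, append $G(x,v_0+v')$ to the list of divisors, with parameters $(u,v')$. Since $G(\cdot,v_0)$ is nonzero and avoids $J$, the ideal of the new list strictly contains $J$. So the lemma holds for this list and $\mathcal F''$, with some constant $s(v_0)$. Finitely many of the sets $|v-v_0|<1/s(v_0)$ cover $V$. Let $s_1$ be at least $s_0$ and at least all the corresponding $s(v_0)$.

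Now let $|u|\le1/s_1$ and $B\subseteq\mathcal F$. For $f\in B$, let $r_f$ be its remainder from Lemma 6. If all the remainders vanish, take $S=\emptyset$. Otherwise write each nonzero remainder as $r_f=c_fG(\cdot,v_f)$, and choose $f_0$ with $2c_{f_0}\ge\sup_fc_f$.

All the germs $r_f/(2c_{f_0})$ lie in $\mathcal F''$. Apply the inductive statement to this set of germs, with the extra divisor $G(\cdot,v_{f_0})$, and multiply through by $2c_{f_0}$. We obtain $f_1,\dots,f_m\in B$, with $m\le s_1$, such that every $f\in B$ has
$$r_f=\sum_{a=1}^mg_ar_{f_a}+2g_0r_{f_0}+2c_{f_0}\sum_lq_lR_l(\cdot,u),$$
where the $g_a$ and $q_l$ are holomorphic and bounded by $s_1$ on $|x|<1/s_1$.

Each remainder here differs from the corresponding member of $B$ by an $s_0$-combination of the $R_l(\cdot,u)$, and $c_{f_0}\le\bar c$. Substituting proves the lemma, with $S=\{f_0,\dots,f_m\}$ and with $s$ depending only on $s_1$ and $\bar c$. ■

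**Theorem 9** *Let $F$ be analytic on $\mathcal X\times\mathcal Y$, with $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d'}$ compact. There is an integer $s$ with the following property. Let $B$ be any nonempty set of functions $\lambda F(\cdot,y)$, with $y\in\mathcal Y$ and with $\lambda$ in a bounded subset of $[0,\infty)$. Then there are* anchors *$f_1,\dots,f_s\in B$ such that for every $f\in B$ and $x_0\in\mathcal X$,*
$$f(x)=\sum_{l=1}^sg_l(x)f_l(x)\qquad\text{for }|x-x_0|<1/s,$$
*where each $g_l$ is holomorphic with $|g_l|\le s$ on that polydisc.*

*Proof:* Scaling all of $B$ by one factor, assume $\lambda\le1$. For each $x_0\in\mathcal X$, the germs at $x_0$ of the functions $\lambda F(\cdot,y)$ form a tame set. Lemma 8 with $t=0$ gives a constant $s(x_0)$. Increase it so that all the $F(\cdot,y)$ are holomorphic on $|x-x_0|<1/s(x_0)$. The identities between germs then hold on that whole polydisc.

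Finitely many of the concentric polydiscs of half the radius cover $\mathcal X$. Take the union of their sets $S$, and let $s$ be an integer at least twice the sum of their constants. Pad the list of anchors with arbitrary members of $B$. ■

## 4 Good Subspaces and Sketches

In this section $F$ is as in Theorem 9, the points $y_1,\dots,y_n\in\mathcal Y$ and the exponent $p\ge1$ are arbitrary, and $f(x)\equiv(F(x,y_j))_j$. We first show that no coordinate of $f(x)$ exceeds a fixed share of its norm, and that the shares have bounded total.

**Lemma 10** *There is a constant $C$, depending only on $F$, $\mathcal X$ and $\mathcal Y$, and a vector $b\ge0$ with $\|b\|_p\le C$, such that $|f_j(x)|\le b_j\|f(x)\|_p$ for all $j$ and all $x\in\mathcal X$.*

*Proof:* Let $\theta\equiv1/(2s+2)$. Split $\mathcal X$ into $O(1)$ pieces of diameter at most $\theta/(2s^3)$. It is enough to find $b$ for one piece, since we can add the resulting vectors.

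Fix a point $x_0$ of the piece, and ignore points with $f(x)=0$. Let $\hat f(x)\equiv f(x)/\|f(x)\|_p$, and let $b_j\le1$ be the supremum of $|\hat f_j|$ on the piece. Discard the coordinates with $b_j=0$. Apply Theorem 9 to the functions $f_j/b_j$, and take real parts. There is a set $S$ of at most $s$ indices with
$$\hat f_j(x)=b_j\sum_{l\in S}\mathrm{Re}\,g_{jl}(x)\,\frac{\hat f_l(x)}{b_l},\qquad\text{where }\Big|\frac{\hat f_l(x)}{b_l}\Big|\le1.\tag{2}$$
Define $v(x)$ by the same formula, with $g_{jl}(x_0)$ in place of $g_{jl}(x)$. By (1), $|\hat f_j(x)-v_j(x)|\le\theta b_j$. Hence $\|v(x)\|_p\le1+\theta\|b\|_p$.

All the $v(x)$ lie in one subspace of dimension at most $s$. Let $\lambda$ be the sum of the entrywise magnitudes of the vectors in an Auerbach basis for it. Then $\|\lambda\|_p\le s$ and $|v_j(x)|\le\lambda_j\|v(x)\|_p$. Taking the supremum over the piece,
$$b_j\le\lambda_j(1+\theta\|b\|_p)+\theta b_j.$$
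Therefore $\|b\|_p\le s+(s+1)\theta\|b\|_p$, and so $\|b\|_p\le2s$. ■

**Theorem 11** *There are $C',c>0$, depending only on $F$, $\mathcal X$ and $\mathcal Y$, and vectors $v_1,v_2,\ldots\in\mathbb R^n$ with $\|v_t\|_p\le C'\exp(-ct^{1/d})$, such that every $x\in\mathcal X$ has*
$$f(x)=\|f(x)\|_p\sum_tc_t(x)v_t,\qquad\text{with }|c_t(x)|\le1.$$
*In particular, for $\varepsilon\in(0,1)$, the span of the first $O(\log^d(2/\varepsilon))$ vectors is within distance $\varepsilon\|f(x)\|_p$ of every $f(x)$.*

*Proof:* Take $b$ from Lemma 10, discard the coordinates with $b_j=0$, and apply Theorem 9 to the functions $f_j/b_j$. Cover $\mathcal X$ by $O(1)$ sets $|x-x_0|\le1/(2s)$ with $x_0\in\mathcal X$. An identity of the form (2) holds on each.

Expand the $g_{jl}$ in Taylor series about $x_0$. For each triple $(x_0,l,\alpha)$, take the vector with entries $b_j(2s)^{-\|\alpha\|_1}\mathrm{Re}\,(g_{jl})_\alpha$. By (1), its norm is at most $Cs\,2^{-\|\alpha\|_1}$. Its coefficient in (2) is $(2s(x-x_0))^\alpha\hat f_l(x)/b_l$, which has magnitude at most one. Vectors that belong to other centers get coefficient zero.

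List the vectors in order of $\|\alpha\|_1$. Only $O((m+1)^d)$ of them have $\|\alpha\|_1\le m$, and both claims follow. ■

A *sparse embedding* with $m$ rows has, independently in each column, one random sign in a random row, and zeros elsewhere.

**Theorem 12** *For $\varepsilon\in(0,1)$, a sparse embedding $\Pi$ with $m=O(1/\varepsilon^2)$ rows has, with probability at least $9/10$, $\|\Pi f(x)\|_2^2=(1\pm\varepsilon)\|f(x)\|_2^2$ for all $x\in\mathcal X$.*

*Proof:* By Theorem 11 with $p=2$, the relative distortion of every $f(x)$ is at most
$$\sum_{t,t'}|\langle\Pi v_t,\Pi v_{t'}\rangle-\langle v_t,v_{t'}\rangle|.$$
The standard variance bound is $\mathbb E(\langle\Pi u,\Pi v\rangle-\langle u,v\rangle)^2\le2\|u\|_2^2\|v\|_2^2/m$. So the sum has expectation at most $\sqrt{2/m}\,(\sum_t\|v_t\|_2)^2=O(1/\sqrt m)$. Now apply Markov's inequality. ■

## 5 Fast Label Assignment

Here we solve the discrete problem to which kernel approximation will be reduced. Its input is rational, and consists of:

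- an $n\times n$ matrix $E$ with $\|E\|_p\le1$;
- a set $\Sigma$ of $q$ labels, and a table $T\in[-1,1]^{\Sigma\times\Sigma}$;
- finite lists $L_1,\dots,L_n\subset(0,1]\times\Sigma$, and an accuracy $\delta\in(0,1)$.

An *assignment* picks a scale and a label $(\rho_i,a_i)\in L_i$ for each $i$. Its *value* is $\|E-Y\|_p$, where $Y_{ij}\equiv\rho_i\rho_jT_{a_ia_j}$. It is *admissible* if $\|\rho\|_p\le2$.

A *statistic* is a sum $\sum_i\phi_i(\rho_i,a_i)$, whose terms satisfy $0\le\phi_i=O(1)$ and can be computed to any precision in polynomial time. An example is $\mu_a\equiv\sum_{i:a_i=a}\rho_i^p$.

**Lemma 13** *In time polynomial in $q/\delta$ and the input length, one can construct $D=\mathrm{poly}(q/\delta)$ statistics, including all the $\mu_a$, each of which is $O(1)$ on admissible assignments. For some $\gamma=1/\mathrm{poly}(q/\delta)$, any two admissible assignments whose statistics agree to within $\gamma$ have values within $\delta/2$.*

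*Proof:* Let $\chi(x,y)\equiv|x-y|^p-|x|^p-|y|^p$ and $\Psi(E,Y)\equiv\sum_{ij}\chi(E_{ij},Y_{ij})$. Then
$$\|E-Y\|_p^p=\|E\|_p^p+\sum_{a,a'}|T_{aa'}|^p\mu_a\mu_{a'}+\Psi(E,Y).\tag{3}$$
On matrices of norm at most $4$, the function $\Psi$ is $O(1)$-Lipschitz in each argument. Also $\chi$ vanishes when either argument does. So zeroing a set of entries in $E$ has the same effect on $\Psi$ as zeroing it in $Y$.

Choose rationals $e_i\ge1/n$ with $e_i^p\ge\sum_j(|E_{ij}|^p+|E_{ji}|^p)$ and $\|e\|_p\le4$. Let $M$ be an integer to be fixed below. Define

- $\ell_i$ as $\rho_i/e_i$ rounded down to a multiple of $1/M$, or as $0$ if $\rho_i>Me_i$;
- $h_{ij}$ as $E_{ij}/(e_ie_j)$ rounded toward zero to a multiple of $1/M$, or as $0$ if $|E_{ij}|>M^3e_ie_j$.

Put $\bar Y_{ij}\equiv e_ie_j\ell_i\ell_jT_{a_ia_j}$ and $\bar E_{ij}\equiv e_ie_jh_{ij}$. For an admissible assignment, each of the following steps changes $\Psi$ by $O(1/M)$.

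1. The indices with $\rho_i>Me_i$ have $\sum e_i^p\le(2/M)^p$. So their rows and columns in $E$ have total norm at most $2/M$. Zero these in $E$, or equivalently in $Y$.
2. Round the remaining $\rho_i$ down to $e_i\ell_i$. This turns $Y$ into $\bar Y$, and moves it by at most $16/M$.
3. Where $|E_{ij}|>M^3e_ie_j$, we have $|\bar Y_{ij}|\le|E_{ij}|/M$. Zero these entries in $\bar Y$, or equivalently in $E$.
4. Round the remaining entries of $E$. This turns $E$ into $\bar E$, and moves it by at most $16/M$.

Thus $\Psi(E,Y)=\Psi(\bar E,\bar Y)+O(1/M)$.

For each possible value $h$ of the $h_{ij}$, let $G^h$ have entries $(e_ie_j)^{p/2}$ where $h_{ij}=h$, and zero elsewhere. For each pair $(\ell,a)$, let $y_{\ell,a}$ have entries $e_i^{p/2}$ where $(\ell_i,a_i)=(\ell,a)$, and zero elsewhere. Since $\chi$ is homogeneous of degree $p$,
$$\Psi(\bar E,\bar Y)=\sum_h\sum_{\ell,a,\ell',a'}\chi(h,\ell\ell'T_{aa'})\;y_{\ell,a}^\top G^hy_{\ell',a'}.\tag{4}$$
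The number of terms and the magnitudes of the coefficients are $\mathrm{poly}(qM)$. Also $\|G^h\|_F$ and $\|y_{\ell,a}\|_2$ are $O(1)$, and $G^h$ does not depend on the assignment.

Truncate the singular value decomposition of $G^h$, computed to inverse polynomial accuracy. This gives rational vectors $u_m,v_m$ of Euclidean norm $O(1)$ such that $\sum_{m\le t}u_mv_m^\top$ is within $O(1/\sqrt t)$ of $G^h$ in spectral norm. For suitable $t=\mathrm{poly}(qM)$, making these replacements changes (4) by at most $1/M$.

Take as statistics the $\mu_a$, and the inner products of each $y_{\ell,a}$ with the positive and negative parts of each $u_m$ and $v_m$. By (3) and (4), if these agree to within a suitable $\gamma=1/\mathrm{poly}(qM)$, then the $p$th powers of the values agree to within $O(1/M)$. Choose $M=O(\delta^{-p})$ to make this at most $(\delta/2)^p$. ■

**Lemma 14** *There is a deterministic algorithm, taking $2^{\mathrm{poly}(q/\delta)}$ times polynomial time, that returns an admissible assignment or nothing. If some assignment with $\|\rho\|_p\le1$ has value $\nu$, then it returns one of value at most $\nu+\delta$.*

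*Proof:* Let $\gamma'$ be a small constant multiple of $\gamma/q$. Replace each term of each statistic by a multiple of $\gamma'/n$ that exceeds it by between $0$ and $2\gamma'/n$. Nonzero partial sums then lie between $\gamma'/n$ and $O(n)$.

Put the indices at the leaves of a balanced binary tree with $H=O(\log 2n)$ levels. At a leaf, form all the choices in its list. At an internal node, form all concatenations of the partial assignments kept at its two children. At each node, keep one partial assignment from each class. Here two are in the same class if, for every statistic, their partial sums are both zero or lie between the same consecutive powers of $1+\gamma'/H$.

There are $(\log(2n/\gamma')/\gamma')^{O(D)}$ classes. Since $(\ln n)^m\le m!\,n$ for all $m$, this is at most $2^{\mathrm{poly}(q/\delta)}n$, which gives the time bound.

The terms are nonnegative, so by induction on the levels, the root keeps an assignment whose rounded statistics are within a factor $(1+\gamma'/H)^H\le1+2\gamma'$ of those of the given assignment. The true statistics of the two assignments then agree to within $\gamma$. Also, the rounded value of $\sum_a\mu_a$ for the kept one is at most $(1+2\gamma')(1+2q\gamma')\le2$.

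Every assignment for which this rounded sum is at most $2$ is admissible. Among those kept at the root, return the best, computing values to within $\delta/4$. Lemma 13 gives the bound. ■

## 6 Kernel Approximation

We now show how to improve a given solution. Suppose we have a rational $X^0\in\mathcal Q^n$, not necessarily feasible, and a rational $\sigma>\mathrm{OPT}$ with $\mathrm{cost}(X^0)\le\sigma$. Let $Z\equiv\mathcal Q\times\mathcal Q$, and define an analytic kernel on $Z\times Z$ by
$$F\big((x,x^0),(y,y^0)\big)\equiv\kappa(x,y)-\kappa(x^0,y^0).$$
Let $s$ satisfy Theorem 9 for both $F$ and its transpose. Let $C\ge1$ be an integer satisfying Lemma 10 for $F$. These constants depend only on $\kappa$. Let $1/\delta$ be an integer greater than $3s$, and put $\Lambda\equiv72C\sigma$.

A *scaled point* is a pair $\omega=(z,\rho)$ in $\Omega\equiv Z\times[1/(6n),1]$. For two scaled points, let
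$$\Phi(\omega,\omega')\equiv\frac{F(z,z')}{\Lambda\rho\rho'}.$$
Compute a rational polynomial $\tilde\kappa$ within $\delta\Lambda/(72n^2)$ of $\kappa$, and define $\tilde\Phi$ from it in the same way. Then $|\tilde\Phi-\Phi|\le\delta$ on $\Omega\times\Omega$.

For a tuple $\pi=(\xi_1,\dots,\xi_s,\zeta_1,\dots,\zeta_s)\in\Omega^{2s}$, the *profile* of $\omega=(z,\rho)$ is
$$P_\pi(\omega)\equiv\Big(z,\ \big(\tilde\Phi(\omega,\xi_l)\big)_{l\le s},\ \big(\tilde\Phi(\zeta_l,\omega)\big)_{l\le s}\Big)\in\mathbb R^{2d+2s}.$$
For a suitable $\pi$, rough knowledge of two profiles is enough to determine $\Phi$.

**Lemma 15** *Let $X^*\in\mathcal Q^n$ have cost at most $\sigma$. There are powers of two $\rho_i^*\in[1/(6n),1]$ with $\|\rho^*\|_p\le1$, and a tuple $\pi\in\Omega^{2s}$, such that the points $\omega_i^*\equiv((x_i^*,x_i^0),\rho_i^*)$ satisfy the following for all $i,j$.*

- *$|\Phi(\omega_i^*,\omega_j^*)|\le1$ and $|P_\pi(\omega_i^*)|\le3s^2$.*
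- *If $\omega,\omega'\in\Omega$ have $|P_\pi(\omega)-P_\pi(\omega_i^*)|\le\delta$ and $|P_\pi(\omega')-P_\pi(\omega_j^*)|\le\delta$, then $|\Phi(\omega,\omega')-\Phi(\omega_i^*,\omega_j^*)|\le12s^5\delta$.*

*Proof:* Let $z_i^*\equiv(x_i^*,x_i^0)$. The matrix $(F(z_i^*,z_j^*))$ equals $\kappa[X^*]-\kappa[X^0]$. So the vector $r$ of its row norms has $\|r\|_p\le2\sigma$. By Lemma 10, $|F(z_i^*,z_j^*)|\le r_ib_j$ for some $b$ with $\|b\|_p\le C$.

Let $\rho_i^*$ be the least power of two that is at least $(r_i/(2\sigma)+b_i/C+1/n)/6$. Then $\|\rho^*\|_p\le1$ and $r_ib_j\le\Lambda\rho_i^*\rho_j^*$. This gives $|\Phi(\omega_i^*,\omega_j^*)|\le1$.

Apply Theorem 9 to the functions $F(\cdot,z_j^*)/\rho_j^*$, and let $\xi_1,\dots,\xi_s$ be the points $\omega_j^*$ that give its anchors. For every $j$, and for $\omega=(z,\rho)$ with $z$ within $1/s$ of any chosen center in $Z$,
$$\Phi(\omega,\omega_j^*)=\sum_lg_l(z)\Phi(\omega,\xi_l).\tag{5}$$
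Now let
$$B\equiv\{\omega\in\Omega:|\Phi(\omega,\xi_l)|\le2\text{ for all }l\}.$$
This set contains every $\omega_i^*$. By (5), every $\omega\in B$ has $|\Phi(\omega,\omega_j^*)|\le2s^2$.

Apply Theorem 9 to the functions $F(z,\cdot)/\rho$ for $(z,\rho)\in B$, and let $\zeta_1,\dots,\zeta_s\in B$ give its anchors. For every $\omega\in B$, and for $\omega'=(z',\rho')$ with $z'$ within $1/s$ of any chosen center,
$$\Phi(\omega,\omega')=\sum_lg'_l(z')\Phi(\zeta_l,\omega').\tag{6}$$
Since $|\Phi(\omega_i^*,\xi_l)|\le1$ and $|\Phi(\zeta_l,\omega_i^*)|\le2s^2$, the first claim follows.

For the second claim, the hypothesis gives $|z-z_i^*|\le\delta$ and $|\Phi(\omega,\xi_l)-\Phi(\omega_i^*,\xi_l)|\le3\delta$. In particular $\omega\in B$. Using (5) with center $z_i^*$, together with (1),
$$|\Phi(\omega,\omega_j^*)-\Phi(\omega_i^*,\omega_j^*)|\le s(s\cdot3\delta+2s^2\delta).$$
Since $\omega\in B$, we can use (6) with center $z_j^*$ in the same way, to get
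$$|\Phi(\omega,\omega')-\Phi(\omega,\omega_j^*)|\le s(s\cdot3\delta+2s^2\delta\cdot2s^2).$$
The two bounds add up to at most $12s^5\delta$. ■

**Lemma 16** *Given $X^0$, $\sigma$ and $\delta$ as above, a feasible $X$ with $\mathrm{cost}(X)\le\mathrm{OPT}+O(\delta)\sigma$ can be found deterministically. The time is $2^{\mathrm{poly}(1/\delta)}$ times a polynomial in $N$ and the lengths of $X^0$ and $\sigma$.*

*Proof:* Cover $[-3s^2,3s^2]^{2d+2s}$ by $\mathrm{poly}(1/\delta)$ grid boxes of side $\delta$. These boxes are the labels. Consider the following conditions on $\pi\in\Omega^{2s}$.

- For an index $i$, a power of two $\rho\in[1/(6n),1]$, and a label $a$, condition $\mathsf{List}(i,\rho,a)$ says that some $x\in K_i$ has $P_\pi((x,x_i^0),\rho)\in a$.
- For labels $a,a'$ and a multiple $t\in[-1,1]$ of $\delta$, condition $\mathsf{Table}(a,a',t)$ says that all $\omega,\omega'\in\Omega$ with profiles in $a$ and $a'$, respectively, have $|\tilde\Phi(\omega,\omega')-t|\le14s^5\delta$.

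After clearing positive denominators, these are first-order formulas in a constant number of variables. Their total length is polynomial in $1/\delta$ and the given lengths. As in §2, compute one tuple $\pi$ for each vector of truth values that occurs.

For each computed $\pi$, try every set $\Sigma$ of labels such that each pair $a,a'\in\Sigma$ has some true condition $\mathsf{Table}(a,a',t)$. Let $T_{aa'}$ be such a $t$. Let $L_i$ consist of the pairs $(\rho,a)$ with $a\in\Sigma$ and $\mathsf{List}(i,\rho,a)$ true. Let $E\equiv(A-\tilde\kappa[X^0])/\Lambda$, which has $\|E\|_p\le1$. Run the algorithm of Lemma 14.

Among all the assignments returned, take the one of least value, up to an error $\delta$. For each $i$, output a witness $x_i\in K_i$ of $\mathsf{List}(i,\rho_i,a_i)$ for the corresponding $\pi$. The running time is as claimed.

For the analysis, suppose that points $\omega_i=((x_i,x_i^0),\rho_i)$ with $\|\rho\|_p\le2$ have profiles in labels $a_i$. Suppose also that the tuple defining these profiles satisfies $\mathsf{Table}(a_i,a_j,T_{a_ia_j})$ for all $i,j$. Then $\Phi(\omega_i,\omega_j)=T_{a_ia_j}+O(\delta)$. Since
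$$(A-\kappa[X])_{ij}=(A-\kappa[X^0])_{ij}-\Lambda\rho_i\rho_j\Phi(\omega_i,\omega_j),$$
it follows that
$$\mathrm{cost}(X)/\Lambda=\|E-Y\|_p+O(\delta),\qquad Y_{ij}=\rho_i\rho_jT_{a_ia_j}.\tag{7}$$

Take a feasible $X^*$ of cost at most $\min(\sigma,\mathrm{OPT}+\delta\sigma)$. Let $\pi^*$ and $\omega_i^*$ be given by Lemma 15, and let $a_i^*$ be a label containing $P_{\pi^*}(\omega_i^*)$. By that lemma, $\pi^*$ satisfies $\mathsf{Table}(a_i^*,a_j^*,t)$ when $t$ is $\Phi(\omega_i^*,\omega_j^*)$ rounded toward zero to a multiple of $\delta$.

Some computed $\pi$ has the same truth values as $\pi^*$. For that $\pi$, the algorithm tries $\Sigma=\{a_1^*,\dots,a_n^*\}$, and then $(\rho_i^*,a_i^*)\in L_i$ for all $i$. The table that it chooses is also valid for $\pi^*$. So by (7), this assignment has value at most $\mathrm{cost}(X^*)/\Lambda+O(\delta)$.

By Lemma 14, the assignment finally chosen has value at most $O(\delta)$ greater. Applying (7) to the output, with its own tuple $\pi$, gives $\mathrm{cost}(X)\le\mathrm{cost}(X^*)+O(\delta)\Lambda$. Since $\Lambda=O(\sigma)$, the lemma follows. ■

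**Theorem 17** *Fix $d$, a rational $p\ge1$, and a polynomial-time computable kernel $\kappa$ analytic on $\mathcal Q\times\mathcal Q$. For an instance of length $N$ and $\varepsilon,\eta\in(0,1)$, a feasible $X$ with $\mathrm{cost}(X)\le(1+\varepsilon)\mathrm{OPT}+\eta$ can be found deterministically in $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N+\log(1/\eta))$ time.*

*Proof:* Choose $\delta=\Theta(\varepsilon)$ so that the error term of Lemma 16 is at most $\varepsilon\sigma/4$. Start with any feasible $X$, of cost $c_0\le2^{O(N)}$, and repeat the following.

Round $X$ to a rational $X^0\in\mathcal Q^n$ with $\|\kappa[X]-\kappa[X^0]\|_p\le\eta$. Compute a rational $\sigma$ between $\mathrm{cost}(X)+\eta$ and $\mathrm{cost}(X)+2\eta$. Then $\sigma>\mathrm{OPT}$ and $\mathrm{cost}(X^0)\le\sigma$. Replace $X$ by the output of Lemma 16.

Since $\kappa$ is bounded and Lipschitz, $O(N+\log(1/\eta))$ bits suffice for $\sigma$ and for each coordinate of $X^0$, in every round. The successive costs satisfy $c_{m+1}\le\mathrm{OPT}+(\varepsilon/4)(c_m+2\eta)$. Hence
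$$c_m\le\frac{\mathrm{OPT}+\varepsilon\eta/2}{1-\varepsilon/4}+4^{-m}c_0\le(1+\varepsilon)\mathrm{OPT}+\frac{2\eta}3+4^{-m}c_0.$$
So $O(N+\log(1/\eta))$ rounds are enough. ■

## 7 Column Selection: a Sharper Bound for Kernel Matrices

We now apply Theorem 11 to the residual of a low-rank approximation.

**Theorem 18** *Fix $k$ and a symmetric kernel $\kappa$ analytic on $\mathcal Q\times\mathcal Q$. For every $A=\kappa[X]$ with $X\in\mathcal Q^n$, and every $\varepsilon\in(0,1)$, there are a matrix $C$ of $O(\log^d(2/\varepsilon))$ columns of $A$ and a PSD matrix $U$ of rank at most $k$ with $\|A-CUC^\top\|_F^2\le(1+\varepsilon)\|A-A_{k,+}\|_F^2$. The constant depends on $\kappa$ and $k$.*

*Proof:* If $A$ has rank at most $k$, take columns that form a basis for its range. Otherwise, by [26], there are index sets $I,J$ of size $k$ such that $R\equiv A-A_{*J}A_{IJ}^{-1}A_{I*}$ has $\|R\|_F\le(k+1)\|A-A_k\|_F$. By the Schur complement formula,
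$$R_{ij}\det A_{IJ}=\det\begin{bmatrix}A_{IJ}&A_{Ij}\\A_{iJ}&A_{ij}\end{bmatrix}.$$
The right side is a fixed analytic function of $x_i\in\mathcal Q$ and $(x_j,x_I,x_J)\in\mathcal Q^{2k+1}$. By Theorem 11, every row of $R$ is within relative distance $\gamma$ of one subspace of dimension $t=O(\log^d(2/\gamma))$. Taking $\gamma=\sqrt\varepsilon/(2k+2)$, we get
$$\|A-A_{k+t}\|_F^2\le\gamma^2\|R\|_F^2\le(\varepsilon/4)\|A-A_{k,+}\|_F^2.$$

By [7], there is a matrix $C$ of $O(k+t)$ columns of $A$ such that the orthogonal projection $P$ onto its range has $\|(I-P)A\|_F^2\le2\|A-A_{k+t}\|_F^2$. As in Lemma 23 of [11], the Pythagorean theorem gives
$$\begin{aligned}\|A-PA_{k,+}P\|_F^2&=\|A-PAP\|_F^2+\|P(A-A_{k,+})P\|_F^2\\&\le2\|(I-P)A\|_F^2+\|A-A_{k,+}\|_F^2\\&\le(1+\varepsilon)\|A-A_{k,+}\|_F^2.\end{aligned}$$
Take $U=C^+A_{k,+}(C^+)^\top$, where $C^+$ is the pseudo-inverse. ■

## 8 Kernels With No Approximation Scheme

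One might hope that smoothness alone would give Theorem 17. It does not, and the other two geometric hypotheses are needed as well.

**Theorem 19** *Fix $p\ge1$, and assume P ≠ NP. In each of the following cases there is $\varepsilon>0$ for which no algorithm finds a feasible $X$ of cost at most $(1+\varepsilon)\mathrm{OPT}+\eta$ in $\mathrm{poly}(N+\log(1/\eta))$ time, even when the $K_i$ are finite sets:*

1. *a certain PSD, polynomial-time computable, $C^\infty$ kernel on $[-1,1]\times[-1,1]$;*
2. *the Gaussian kernel on $\mathbb R\times\mathbb R$;*
3. *the inner product kernel on $\mathcal Q\times\mathcal Q$, with $d$ part of the input.*

*Proof:* In correlation clustering, we partition the $n$ vertices of a graph so as to minimize the number of disagreements, meaning edges between parts and non-edges within parts. This problem is APX-hard [8]. Let $B$ be the adjacency matrix plus the identity.

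Suppose there are points $u_1,\dots,u_n$ whose kernel matrix is $\lambda I$, with $0<\lambda\le1$, where $\lambda$ and the points have $\mathrm{poly}(n)$ bits. Put $A=\lambda B$ and $K_i=\{u_1,\dots,u_n\}$. A feasible $X$ is then a partition, and $\mathrm{cost}(X)^p$ is $2\lambda^p$ times its number of disagreements. Every nonzero cost is at least $\lambda$. So with $\eta=\varepsilon\lambda$, the algorithm would approximate correlation clustering to within $(1+2\varepsilon)^p$.

In case 3, take the standard basis of $\mathbb R^n$. In case 2, take $u_a=an$. The off-diagonal values are then at most $\exp(-n^2)$, which changes every cost by $o(1)$.

For case 1, divide $[2^{-m},2^{1-m}]$ into $m$ equal intervals, for each $m\ge1$. Let $\varphi_{m,a}$ be the bump $\exp(1-1/(1-x^2))$, supported on $[-1,1]$, translated and rescaled to the $a$th of these intervals. Put
$$\kappa(x,y)\equiv\sum_{m\ge1}2^{-m^2}\sum_{a=1}^m\varphi_{m,a}(x)\varphi_{m,a}(y).$$
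For each fixed $r$, the derivatives of order $r$ of the $m$th term are $O(2^{-m^2}(m2^m)^r)$. These bounds are summable, so $\kappa$ is $C^\infty$. It is also PSD and polynomial-time computable. The midpoints of the $n$ intervals for $m=n$ have kernel matrix $2^{-n^2}I$. ■

The dependence on $1/\varepsilon$ in Theorem 17 also cannot be made polynomial, unless P = NP. Take $\kappa(x,y)=xy$, $K_i=\{-1,1\}$, $p=2$, and $A$ the negated adjacency matrix of a graph. The squared cost is then an integer at most $4n^2$, and minimizing it finds a maximum cut.

## 9 Concluding Remarks

The main quantity left undetermined is the constant $s$ of Theorem 9, which controls the exponents in Theorem 17. It would be useful to have explicit bounds for the difference kernels of the Gaussian and logistic models, in terms of the dimension and the radius of the domain.

We also do not know which kernels allow input-sparsity time when the points are otherwise unconstrained. The enumeration of anchors in Lemma 16 is the main obstacle to that in our approach.
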